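# Gaussian Augmentation for Every Smooth Convex Loss and Nearly Linear-Time Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior sampling in generalized linear models with a Gaussian prior, and in particular in models whose observations belong to several known, crossed clusters. We show that every smooth convex loss admits a conditionally Gaussian data augmentation, built from a constant expected number of random pseudo-observations. If the curvature of each loss varies by at most a factor $\kappa$, the resulting sampler needs $\tilde O(\kappa)$ weighted least squares solves from a cold start, for any design and without a third derivative. A variant handles logistic and probit regression, where the curvature has no positive lower bound. As a consequence, crossed random effects models with fixed variance components can be sampled in nearly linear time for any number of factors, any observation pattern, and any binary responses.

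## 1 Introduction

A product rating belongs to a customer and to a product. A survey answer belongs to a region, an age group, and an education level. Such data are usually modeled by giving each known cluster a random effect and adding up the effects that an observation touches. When the clusters are nested and the responses are Gaussian, the posterior can be sampled in linear time. When the clusters cross, matrix factorizations and plain Gibbs sampling both become superlinear (Gao and Owen, 2017; Papaspiliopoulos et al., 2020).

Papaspiliopoulos et al. (2023) call a sampler whose cost is linear in the numbers of observations and parameters the "holy grail" for these models. Their theory concerns the posterior of the effects given the variance components, and so does ours. The available guarantees require Gaussian responses and a balanced or random design. For binary responses, the standard augmentation samplers can need polynomially many passes over the data, even for a single intercept (Johndrow et al., 2019; Ascolani and Zanella, 2025). Can a non-Gaussian likelihood be reduced to a small number of Gaussian ones? And can the whole computation take nearly linear time on every design?

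We answer both questions positively. Our starting point is the treatment of known clusters by Lyu, Hanzely and Kolar (2022). They show that, in a Gaussian hierarchical model, one quadratically penalized problem combines the clusters optimally. We use independent coins to make the model Gaussian. Each observation generates pseudo-observations, and one with precision about $1/s$ appears with probability proportional to $s$. Given the coins, the posterior is that of a linear model. The mixing rate and the cost of solving this model depend only on the *expected* precision.

The first result (Theorem 3.3) covers all convex losses with a Lipschitz derivative. It needs $\tilde O(\kappa)$ least squares solves, where $\kappa$ is at most the curvature ratio of a single scalar loss. In particular, it gives a nearly linear-time sampler for uniformly convex pairwise models on arbitrary graphs (Corollary 3.6).

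The second result (Theorem 4.3) covers losses whose curvature may tend to zero but varies slowly. For logistic and probit regression it needs $\tilde O(1+R)$ passes over the data, where $R$ is the largest prior variance of a linear predictor (Corollary 5.1). Neither result requires a warm start or a model for how the data arose.

### 1.1 Related work

Scalable methods for crossed effects include collapsed Gibbs sampling (Papaspiliopoulos et al., 2020, 2023), backfitting (Ghosh et al., 2022), and conjugate gradients (Pandolfi et al., 2024). Their analyses use spectral properties of balanced or random designs. For probit regression with an arbitrary design $X$, Ascolani and Zanella (2025) bound the number of augmentation steps by $\tilde O(1+\lambda_{\max}(XX^T))$ in our normalization. This is of order $n$ once the model has an intercept. We replace the largest eigenvalue of $XX^T$ by its largest diagonal entry.

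For general well-conditioned log-concave targets, Chen et al. (2026) use $\tilde O(\kappa d^{1/5})$ gradients. OpenAI (2026) obtains $d^{o(1)}$ queries at constant accuracy and condition number, with unrestricted computation between queries. Zhou and Suzuki (2026) prove that $\exp(\Omega(\log^{1/3}d))$ queries are necessary, so a polylogarithmic bound must exploit structure. Lee et al. (2018) obtain such a bound for sums of scalar losses, assuming high-order smoothness and an incoherent design. Coordinate Gibbs sampling needs a dimension-free number of sweeps (Ascolani et al., 2024), but its condition number can grow with the cluster sizes.

Gaussian augmentations are known for particular likelihoods (Albert and Chib, 1993; Polson et al., 2013) and for completely monotone families (Galy-Fajou et al., 2020). Expanding an exponential through a Poisson process is also an established device (Beskos and Roberts, 2005; Donner and Opper, 2018; Zhang and De Sa, 2019). To our knowledge, the construction for an arbitrary smooth convex loss and the search procedure of Section 4 are new.

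The loopless coins of Lyu et al. build on Hanzely and Richtárik (2020); they resemble ours in that a rare event is scaled by the inverse of its probability and the rate is governed by an expectation over the coins. We borrow several tools. The proof of Proposition 3.1 adapts the entropy conservation argument of Chen and Eldan (2022) and Chen et al. (2022). The outer loop in Section 4 is the proximal sampler of Lee et al. (2021). Gaussian sampling by perturbation is due to Papandreou and Yuille (2010), and our solver is the dual-free method of Shalev-Shwartz (2016).

### 1.2 Notation

We write $\|v\|_H^2=v^THv$ and let $\varphi_s$ be the density of $N(0,s)$. Total variation distance and relative entropy are denoted by TV and KL. The letter $C$ denotes an absolute constant that may change between lines. Real arithmetic, Gaussian and uniform draws, and evaluations of a scalar loss or its first two derivatives have unit cost.

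## 2 Model Formulation

After whitening the prior, the posterior on $\mathbb R^d$ is
$$
\pi(\theta)\propto e^{-U(\theta)},\qquad U(\theta)=\tfrac12\|\theta\|^2+\sum_{i=1}^n f_i(x_i^T\theta). \tag{2.1}
$$
Each $x_i$ has at most $k$ nonzero entries, and $R=\max_i\|x_i\|^2$. The responses are absorbed into the losses.

**Assumption 2.1.** Each $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz derivative, where $\mu_i\ge0$ and $L_i>0$.

We fix a Borel version of $f_i''$ with values in $[\mu_i,L_i]$. Let $\kappa\ge1$ be a known number with
$$
\sum_iL_ix_ix_i^T\preceq\kappa H,\qquad H=I+\sum_i\mu_ix_ix_i^T. \tag{2.2}
$$
When all $\mu_i>0$, the choice $\kappa=\max_iL_i/\mu_i$ is valid for every design.

For a target accuracy $\varepsilon\in(0,1/2)$, put
$$
\Gamma=2+n+d+R+\sum_iL_i(1+\|x_i\|^2)+\|\nabla U(0)\|^2,\qquad \lambda=\log(\Gamma/\varepsilon).
$$
Since $\kappa=\Gamma$ satisfies (2.2), we assume $\kappa\le\Gamma$. The notation $\tilde O$ hides powers of $\lambda$, and "polynomial" means at most $(\Gamma/\varepsilon)^C$.

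## 3 Algorithm and Convergence Analysis

A Markov kernel $K$ and a target $\pi$ define an *augmentation chain*. From $\theta$, the chain draws $A\sim K_\theta$ and then draws the next state from the posterior $\pi(\cdot\mid A)$. We want a kernel that reveals little about $\theta$, so that the chain mixes quickly, and that makes this posterior Gaussian.

### 3.1 Technical Preliminaries

The first requirement can be checked on pairs of points.

**Proposition 3.1.** Let $\pi\propto e^{-V}$, where $V-\frac12\|\cdot\|_H^2$ is convex and $H\succ0$. Suppose that, for some $a\ge1$ and all $\theta,\theta'$,
$$
\mathrm{KL}(K_\theta\|K_{\theta'})\le\tfrac a2\|\theta-\theta'\|_H^2. \tag{3.1}
$$
Then the augmentation chain started at $\theta^0=0$ satisfies, for $t\ge1$,
$$
\mathrm{KL}(\mathrm{law}(\theta^t)\|\pi)\le\frac a2\Big(1-\frac1{4a}\Big)^{t-1}\mathbb E_\pi\|\theta\|_H^2,
\qquad \mathbb E\|\theta^t\|_H^2\le4a\,\mathbb E_\pi\|\theta\|_H^2 .
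$$

*Proof.* See Appendix A.1.

Next we construct the kernel for one convex loss $f$ with an $L$-Lipschitz derivative. Fix $\delta\in(0,1)$ and let $f^\delta=f*\varphi_{\delta/L}$, so that $0\le f^\delta-f\le\delta/2$. The quadratic majorant of $f$ at $z$ is
$$
Q_z(y)=f(z)+f'(z)(y-z)+\tfrac L2(y-z)^2 .
$$
Given $u\in\mathbb R$, draw $z\sim N(u,1/L)$. Then draw a finite set $\Pi$ of pairs $(s,y)$ as the union of two independent Poisson processes:

- *Coarse points* have $s=1/L$ and intensity $(Q_z(y)-f(y))\,\varphi_{1/L}(y-u)\,dy$.
- *Fine points* have $\delta/L\le s<1/L$ and intensity $\frac12f''(y)\,\varphi_s(y-u)\,ds\,dy$.

The first intensity is nonnegative by smoothness, and the second by convexity. Let $K_u$ be the law of $(z,\Pi)$, and define
$$
\omega=2L+\sum_{(s,y)\in\Pi}\frac1s,\qquad b=2Lz-f'(z)+\sum_{(s,y)\in\Pi}\frac ys. \tag{3.2}
$$

**Proposition 3.2 (Gaussian Augmentation).** For all $u,u'\in\mathbb R$:

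1. $\log\frac{dK_u}{dK_0}=f^\delta(u)-f^\delta(0)-\frac12\omega u^2+bu$.
2. $\mathbb E_u\omega\le L\,(3+\frac12\log\frac1\delta)$, and $K_u$ can be sampled in expected time $O(1)$.
3. $\mathrm{KL}(K_u\|K_{u'})\le\frac12(\mathbb E_u\omega)(u-u')^2$.

*Proof.* See Appendix A.2.

By the first statement, conditioning on $(z,\Pi)$ replaces the likelihood $e^{-f^\delta(u)}$ with a Gaussian one. A single point can have precision $L/\delta$. However, a point with variance in $[s,2s]$ appears with probability $O(Ls)$, so each dyadic scale contributes only $O(L)$ to the expected precision.

### 3.2 Poisson-Augmented Least Squares (PALS)

The algorithm applies this kernel independently to every observation.

> **Algorithm 1: PALS**
>
> **Input:** $\delta\in(0,1)$, number of rounds $T$, and $\theta^0=0$.
>
> For $t=1,\dots,T$:
>
> 1. For each $i$, draw $(\omega_i,b_i)$ from (3.2) with $f=f_i$, $L=L_i$, and $u=x_i^T\theta^{t-1}$.
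> 2. Draw independent $\xi_0\sim N(0,I_d)$ and $\xi_i\sim N(0,1)$. Set $p=\xi_0+\sum_i(b_i+\sqrt{\omega_i}\,\xi_i)x_i$.
> 3. Set $\theta^t=(I+\sum_i\omega_ix_ix_i^T)^{-1}p$.

### 3.3 Convergence Analysis

**Theorem 3.3 (Convergence Rate).** Suppose that Assumption 2.1 holds. Let
$$
\delta=\frac{\varepsilon}{2n},\qquad a=\kappa\Big(3+\frac12\log\frac1\delta\Big),\qquad T=1+\Big\lceil4a\log\frac{16a\Gamma}{\varepsilon^2}\Big\rceil .
$$
Then $T=O(\kappa\lambda^2)$ and $\mathrm{TV}(\mathrm{law}(\theta^T),\pi)\le\varepsilon/2$.

*Proof.* See Appendix A.3.

The matrix in step 3 can have very large eigenvalues, because of both large clusters and rare precise points. We therefore use a solver whose cost depends on the trace.

**Lemma 3.4 (after Shalev-Shwartz, 2016).** Let $\theta^*$ minimize
$$
\tfrac12\|\theta\|^2-p^T\theta+\sum_i\ell_i(x_i^T\theta),
$$
where $\ell_i$ is convex with an $M_i$-Lipschitz derivative. Let $Z=\sum_i(1+M_i\|x_i\|^2)$. There is a randomized method with setup cost $O(d+kn)$ and cost $O(k)$ per step whose $t$-th iterate satisfies
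$$
\mathbb E\|\theta_t-\theta^*\|^2\le2Z^2\|\theta^*\|^2e^{-t/Z}.
$$

*Proof.* See Appendix A.4.

**Corollary 3.5.** Under Assumption 2.1, $\pi$ can be sampled to accuracy $\varepsilon$ in total variation in expected time
$$
O\Big(\kappa\lambda^4\Big[d+k\sum_i(1+L_i\|x_i\|^2)\Big]\Big).
$$

**Corollary 3.6.** Consider any graph with $d$ vertices and $n$ edges, and the density proportional to
$$
\exp\Big(-\frac12\sum_jt_j\theta_j^2-\sum_{e=(j,l)}f_e(\theta_j-\theta_l)\Big),
$$
where $t_j>0$ and the losses satisfy Assumption 2.1 with $L_e\le\kappa\mu_e$. It can be sampled to accuracy $\varepsilon$ in expected time $\tilde O(\kappa(n+d))$. The magnitudes of $t_j$ and $L_e$ enter only through logarithms.

*Proof of both corollaries.* See Appendix A.5.

## 4 Poisson-Augmented Least Squares with Window Search

For the logistic loss $\mu_i=0$, and $\kappa$ can be of order $nR$. We remove this factor under the following condition, which is the generalized self-concordance of Bach (2010).

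**Assumption 4.1.** Each $f_i$ is twice continuously differentiable. Its curvature $w_i=f_i''$ satisfies $0<w_i\le L_i$ and $w_i(u)\le e^{|u-v|}w_i(v)$ for all $u,v$.

Suppose first that $R$ is a small multiple of $1/\lambda$. Then every predictor $x_i^T\theta$ stays, with high probability, in a short window around its posterior mean. On that window the curvature ratio is constant. If we knew the windows, we could extend each loss quadratically outside its window and apply Corollary 3.5.

The difficulty is to find all $n$ windows at once. The usual bound on the distance between the posterior mean and mode is of order $\sqrt d$, which is far too weak. We instead improve the windows iteratively.

A *state* consists of centers $c_i$ and weights $W_i\in[w_i(c_i),L_i]$. It defines proxy losses $g_i$ that match $f_i$ and $f_i'$ at $c_i$ and satisfy
$$
g_i''(u)=w_i\big(\mathrm{proj}_{[c_i-2,\,c_i+2]}(u)\big)+W_i-w_i(c_i)\ \in\ [e^{-2}W_i,\ e^2W_i]. \tag{4.1}
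$$
Let $U_g$ and $\pi_g$ be given by (2.1) with these losses. Corollary 3.5 applies to $\pi_g$ with $\kappa=e^4$. We also use the penalty
$$
\chi(t)=\begin{cases}0,&|t|\le1,\\ (|t|-1)^2/2,&1<|t|\le2,\\ |t|-3/2,&|t|>2.\end{cases}
$$

> **Algorithm 2: PALS+**
>
> **Input:** constant $\gamma$, tolerance $\tau$, and number of rounds $T$.
>
> **Initialize:** $c_i=0$ and $W_i=w_i(0)$.
>
> Repeat $T$ times:
>
> 1. Draw $\hat\theta\sim\pi_g$ using PALS.
> 2. Find a point $\theta^+$ at which the following function has squared gradient norm at most $\tau$:
> $$U(\theta)-\nabla U_g(\hat\theta)^T\theta+\gamma\sum_iW_i\,\chi(x_i^T\theta-c_i).$$
> 3. Move to the state $c_i^+=x_i^T\theta^+$ and $W_i^+=\max\{w_i(c_i^+),\gamma W_i\}$.
>
> **Output:** a draw from the final $\pi_g$.

Step 2 carries the proxy sample to the true model by matching gradients. The penalty limits large moves, but it vanishes on fluctuations inside a correct window and so does not bias them. Step 3 lets a weight fall by at most a constant factor. This keeps the errors of one round small in the geometry of the next.

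To measure progress, let $\bar u_i=\mathbb E_\pi x_i^T\theta$ and $\bar w_i=w_i(\bar u_i)$. Call $i$ *settled* if $|c_i-\bar u_i|\le1/2$ and $W_i=w_i(c_i)$, and let $S$ be the set of unsettled indices. Let $\Delta$ be the unique solution of $\mathbb E_{\theta\sim\pi}\nabla U_g(\theta+\Delta)=0$, which exists by strong convexity. Define
$$
\Psi=\sum_{i\in S}(W_i+\bar w_i)(1+|c_i-\bar u_i|)+\|\Delta\|^2+\sum_{i\notin S}\bar w_i(x_i^T\Delta)^2. \tag{4.2}
$$

**Lemma 4.2.** There are absolute constants $\gamma\in(0,1/4]$ and $C_0$ with the following property. Suppose that Assumption 4.1 holds, $\tau\in(0,1)$, and
$$
R\le\frac{\gamma^4}{2\log(2n\Gamma^2/\tau^2)}. \tag{4.3}
$$
Then every state satisfies $\mathrm{TV}(\pi_g,\pi)\le C_0\sqrt{\Gamma(\Psi+\tau)}$. Moreover, if the draw in step 1 is exact, there is an event $\mathcal G$ of probability at least $1-\tau$, on an extended probability space, such that
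$$
\mathbb E[\Psi^+\mathbf 1_{\mathcal G}]\le\tfrac12\Psi+C_0\tau .
$$

*Proof.* See Appendix A.6.

The recursion has no error floor of order $d$, although each round uses a single noisy sample. An outer Gaussian augmentation removes the restriction on $R$.

**Theorem 4.3.** Under Assumption 4.1, $\pi$ can be sampled from a cold start, to accuracy $\varepsilon$ in total variation, in expected time
$$
O\Big(\lambda^7\Big[(1+R)(d+kn)+k\sum_iL_i\|x_i\|^2\Big]\Big).
$$

*Proof.* See Appendix A.7.

## 5 Case Study: Crossed Random Effects Model

Suppose that there are $J$ factors and that observation $i$ lies in cluster $l_j(i)$ of factor $j$. With covariates $z_i\in\mathbb R^{p}$, its linear predictor is
$$
\eta_i=z_i^T\beta+\sum_{j=1}^Ja^{(j)}_{l_j(i)},\qquad \beta\sim N(0,\sigma_0^2I_p),\qquad a^{(j)}_l\sim N(0,\sigma_j^2), \tag{5.1}
$$
where all effects are independent a priori and every cluster is nonempty. Dividing each effect by its prior standard deviation gives (2.1), with
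$$
k=J+p,\qquad d\le kn,\qquad R=\sigma_0^2\max_i\|z_i\|^2+\sum_{j=1}^J\sigma_j^2 .
$$

**Corollary 5.1.** For every assignment of observations to clusters and every response vector, the posterior of the effects in (5.1) can be sampled to accuracy $\varepsilon$ in expected time

1. $\tilde O(\kappa(1+LR)kn)$, if each negative log-likelihood is $L$-smooth and $(L/\kappa)$-strongly convex in $\eta_i$;
2. $\tilde O((1+R)kn)$, if the responses are binary with the logistic or the probit link.

*Proof.* See Appendix A.8.

The bounds do not depend on the cluster sizes or on the connectivity of the design. The first case includes asymmetric least squares, whose second derivative is discontinuous. Taking $J=0$ in the second case shows that ordinary Bayesian logistic and probit regression need $\tilde O(1+R)$ passes over the data. For Gaussian responses, one perturbed solve with Lemma 3.4 already suffices, so that case follows from known tools.

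### 5.1 Limitations of the Guarantees

The variance components are held fixed. Outside Corollary 3.6, the cost grows linearly with $R$, so a very diffuse prior is expensive. The Huber loss has regions of zero curvature, and for it we obtain only the design-dependent $\kappa$ of (2.2). The Poisson loss is not globally smooth and is not covered. Finally, we have not optimized the constants or logarithms, and we make no claim about empirical performance.

## 6 Conclusions and Future Directions

Independent, rarely firing pseudo-observations turn any smooth convex loss into a random quadratic, at a logarithmic cost in expected precision. Combined with a search for the region where each loss matters, this gives nearly linear-time sampling for crossed random effects on arbitrary designs.

Two questions remain. Does the same running time hold for every smooth convex loss, with no condition on how its curvature varies? Can the variance components be sampled at a comparable cost?

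## A Missing Lemmas and Proofs

### A.1 Proof of Proposition 3.1

Suppose that $\pi'$ is $\alpha H$-strongly log-concave and that $K'$ satisfies (3.1) with constant $a'$. Apply joint convexity of KL along an optimal coupling of $\nu'$ and $\pi'$, followed by Theorem B.1(a). This gives
$$
\mathrm{KL}(\nu'K'\|\pi'K')\le\tfrac{a'}2\mathcal W_H^2(\nu',\pi')\le\tfrac{a'}{\alpha}\mathrm{KL}(\nu'\|\pi'). \tag{A.1}
$$

Fix $\nu$ with $D_0=\mathrm{KL}(\nu\|\pi)<\infty$. Take an integer $m$ with $h=(2a-1)/m<1$. Given $\theta$, draw independent $Z_1,\dots,Z_m\sim N(\theta,(hH)^{-1})$ and $A\sim K_\theta$. Define
$$
D_j=\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid Z_{1:j})\,\|\,\pi(\cdot\mid Z_{1:j})\big),
$$
with the expectation taken under $\theta\sim\nu$.

By the chain rule, $D_j-D_{j+1}$ is the expected divergence between the two predictive laws of $Z_{j+1}$. The measure $\pi(\cdot\mid Z_{1:j})$ is $(1+jh)H$-strongly log-concave, so (A.1) gives $D_j-D_{j+1}\le hD_j/(1+jh)$. Hence
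$$
D_m\ge D_0\prod_{j=0}^{m-1}\frac{1+(j-1)h}{1+jh}\ge\frac{1-h}{2a}D_0 .
$$

The two laws of $Z_{1:m}$ have divergence $D_0-D_m$. Given $Z_{1:m}$, apply (A.1) to $K$ with $\alpha=2a$. The two laws of $(Z_{1:m},A)$ then have divergence at most $(D_0-D_m)+D_m/2$. Discarding $Z_{1:m}$ and letting $m\to\infty$ yields
$$
\mathrm{KL}(\nu K\|\pi K)\le\Big(1-\frac1{4a}\Big)\mathrm{KL}(\nu\|\pi).
$$

The posterior step maps $\pi K$ to $\pi$ and cannot increase KL. For the first round, convexity gives
$$
\mathrm{KL}(K_0\|\pi K)\le\mathbb E_\pi\mathrm{KL}(K_0\|K_\theta)\le\tfrac a2\mathbb E_\pi\|\theta\|_H^2 .
$$
This proves the first claim. The second follows from Theorem B.1(a), because $\mathbb E\|\theta^t\|_H^2\le4\,\mathrm{KL}(\mathrm{law}(\theta^t)\|\pi)+2\,\mathbb E_\pi\|\theta\|_H^2$. ∎

### A.2 Proof of Proposition 3.2

Given $z$, the coarse process has total intensity $Q_z(u)+\frac12-(f*\varphi_{1/L})(u)$. Since $\partial_s(f*\varphi_s)=\frac12f''*\varphi_s$, the fine process has total intensity $(f*\varphi_{1/L})(u)-f^\delta(u)$. Their sum is
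$$
\Lambda(u,z)=Q_z(u)+\tfrac12-f^\delta(u).
$$
The likelihood ratio formula for finite Poisson processes gives
$$
\frac{dK_u}{dK_0}=\frac{\varphi_{1/L}(z-u)}{\varphi_{1/L}(z)}\;e^{\Lambda(0,z)-\Lambda(u,z)}\prod_{(s,y)\in\Pi}\frac{\varphi_s(y-u)}{\varphi_s(y)} .
$$
The first statement follows on substituting
$$
\log\frac{\varphi_s(y-u)}{\varphi_s(y)}=\frac{yu-u^2/2}{s},\qquad Q_z(u)-Q_z(0)=f'(z)u+\frac L2u^2-Lzu .
$$

For the second statement, note that $Q_z(y)-f(y)\le L(y-z)^2/2$. For independent $y,z\sim N(u,1/L)$, the right side has mean $1$. Coarse points therefore contribute at most $L$ to $\mathbb E_u\omega$. Fine points contribute at most $\frac L2\int_{\delta/L}^{1/L}ds/s=\frac L2\log\frac1\delta$.

Both processes can be simulated by thinning. The fine intensity is at most $\frac L2\varphi_s(y-u)$, which has mass at most $1/2$. The coarse intensity is at most
$$
L[(y-u)^2+(z-u)^2]\,\varphi_{1/L}(y-u),
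$$
which has mass $1+L(z-u)^2$, with mean $2$. Under the first component, $\sqrt L(y-u)$ is a randomly signed norm of a standard Gaussian vector in $\mathbb R^3$. Under the second, it is standard Gaussian.

For the third statement, the first gives
$$
\mathrm{KL}(K_u\|K_{u+t})=f^\delta(u)-f^\delta(u+t)+t\,\mathbb E_u[\omega u-b]+\tfrac12t^2\,\mathbb E_u\omega .
$$
The expectations are finite because $s\ge\delta/L$. The expression is nonnegative and vanishes at $t=0$, so $\mathbb E_u[\omega u-b]=(f^\delta)'(u)$. By convexity of $f^\delta$, the first three terms then have a nonpositive sum. ∎

### A.3 Proof of Theorem 3.3

Let $\pi^\delta$ be (2.1) with losses $f_i^\delta$. Convolution preserves strong convexity, so $\pi^\delta$ is $H$-strongly log-concave. Also $e^{-n\delta/2}\le\pi^\delta/\pi\le e^{n\delta/2}$. Thus $\mathrm{TV}(\pi^\delta,\pi)\le\varepsilon/4$, and Lemma B.2 gives $\mathbb E_{\pi^\delta}\|\theta\|_H^2\le4\Gamma$.

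Let $K_\theta$ be the product of the $n$ kernels in step 1. By Proposition 3.2(1), the posterior under $\pi^\delta$ is Gaussian with precision $P=I+\sum_i\omega_ix_ix_i^T$ and mean $P^{-1}\sum_ib_ix_i$. The vector $p$ has mean $\sum_ib_ix_i$ and covariance $P$, so $P^{-1}p$ has exactly this law. Hence PALS is the augmentation chain of $(\pi^\delta,K)$.

Proposition 3.2 and (2.2) give (3.1) with the stated $a$. By Proposition 3.1,
$$
\mathrm{KL}(\mathrm{law}(\theta^T)\|\pi^\delta)\le2a\Gamma e^{-(T-1)/(4a)}\le\varepsilon^2/8 .
$$
Pinsker's inequality completes the proof. ∎

### A.4 Proof of Lemma 3.4

Put $s_i=1+M_i\|x_i\|^2$. Maintain $\theta=p-\sum_i\alpha_ix_i$, starting from $\alpha_i=\ell_i'(0)$. At each step, choose $i$ with probability $s_i/Z$ and add $(\ell_i'(x_i^T\theta)-\alpha_i)/s_i$ to $\alpha_i$. With an alias table, a step costs $O(k)$.

Define
$$
\alpha_i^*=\ell_i'(x_i^T\theta^*),\quad A_i=\alpha_i-\alpha_i^*,\quad B_i=\ell_i'(x_i^T\theta)-\alpha_i^*,\quad v_i=x_i^T(\theta-\theta^*),
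$$
and let $E=\|\theta-\theta^*\|^2+\sum_iA_i^2/M_i$. When $i$ is chosen, the two terms of size $(B_i-A_i)^2\|x_i\|^2/s_i^2$ cancel, and $E$ changes by
$$
\frac1{s_i}\Big[-2(B_i-A_i)v_i+\frac{B_i^2-A_i^2}{M_i}\Big].
$$
We have $\sum_iA_iv_i=-\|\theta-\theta^*\|^2$ and $B_i^2/M_i\le B_iv_i$. The expected change is therefore at most $-E/Z$. Initially $|A_i|\le M_i\|x_i\|\|\theta^*\|$, which gives $E\le2Z^2\|\theta^*\|^2$. ∎

### A.5 Proof of Corollaries 3.5 and 3.6

In step 3 of PALS, run Lemma 3.4 with $\ell_i(u)=\omega_iu^2/2$ for $\lceil C_1\lambda Z\rceil$ steps. Add $N(0,\sigma^2I)$ noise to the last iterate, where $\sigma=\varepsilon/(10\sqrt\Gamma)$. From any current state,
$$
\mathbb EZ\le n+C\lambda\sum_iL_i\|x_i\|^2,
$$
which gives the stated running time.

For correctness, run the exact chain $\theta^t$, and let $\tilde\theta^t$ be the solver's answer to its $t$-th linear system. We may couple the inexact chain to use the same auxiliary variables and Gaussian vectors until a first disagreement. By (3.1) and Pinsker's inequality, the conditional probability of disagreement in round $t+1$ is at most $\sqrt{a\Gamma}\,\|\tilde\theta^t-\theta^t\|$. The final noisy outputs can be coupled except with probability $\|\tilde\theta^T-\theta^T\|/\sigma$.

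Along the exact chain, $\mathbb EZ$ is polynomial, and so is $\mathbb E\|\theta^t\|^2$ by Proposition 3.1. Markov's inequality bounds $Z$ and $\|\theta^t\|$ by a polynomial in all rounds, except with probability $\varepsilon/10$. For a large constant $C_1$, Lemma 3.4 makes the remaining probability of disagreement at most $\varepsilon/10$. By Lemma B.2, adding the noise to $\pi$ changes it by at most $\sigma\sqrt\Gamma/2=\varepsilon/20$. Together with Theorem 3.3, this proves Corollary 3.5.

For Corollary 3.6, rescale coordinate $j$ by $\sqrt{t_j}$ to obtain (2.1). In the original coordinates, each system matrix is $\mathrm{diag}(t_j)$ plus a weighted graph Laplacian, so Theorem B.3 applies. Its error norm is unchanged by the rescaling. Since $I\preceq P\preceq ZI$, it gives $\|\tilde\theta^t-\theta^t\|\le\eta\sqrt Z\|\theta^t\|$. The same coupling applies with $\eta=e^{-C_1\lambda}$. ∎

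### A.6 Proof of Lemma 4.2

In this proof, the constants $C$ do not depend on $\gamma$. A superscript $+$ refers to the next state. Put
$$
\rho=\gamma^2,\qquad V_i=W_i+\bar w_i,\qquad H_W=I+\sum_iW_ix_ix_i^T,\qquad h(t)=\min\{t^2,|t|\}.
$$
By (4.3), $R\le\rho^2$ and $q:=2ne^{-\rho^2/(2R)}\le\tau^2/\Gamma^2$. In particular, $\sqrt q\sum_i\bar w_i\le\tau$.

We use three facts. First, for $\theta\sim\pi$ and $u_i=x_i^T\theta$, Theorem B.1(b) gives
$$
\mathbb E(u_i-\bar u_i)^2\le R,\qquad \mathbb Ee^{4|u_i-\bar u_i|}\le C,\qquad \mathbb P\big(\max_i|u_i-\bar u_i|>\rho\big)\le q. \tag{A.2}
$$
Second, for any vector $e_0$ and scalars $e_i$, the Cauchy–Schwarz inequality gives
$$
\Big\|e_0+\sum_ie_ix_i\Big\|_{H_W^{-1}}^2\le\|e_0\|^2+\sum_i\frac{e_i^2}{W_i}. \tag{A.3}
$$
Third, a settled index satisfies $e^{-1/2}\le W_i/\bar w_i\le e^{1/2}$ and, for all $u$ and $t$,
$$
|g_i''(u+t)-w_i(u)|\le C\bar w_i\big(|t|+e^{|u-\bar u_i|}\mathbf 1\{|u-\bar u_i|>\rho\}\big). \tag{A.4}
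$$
Indeed, if $|t|\le1$ and $|u-\bar u_i|\le\rho$, then $u+t$ lies in the window. Thus $g_i''(u+t)=w_i(u+t)$, and Assumption 4.1 applies. In the other cases, bound the two curvatures separately.

**Step 1: coupling the proxy with the target.** Let $d_i(u)=g_i'(u+x_i^T\Delta)-f_i'(u)$. The vector $r=\nabla U_g(\theta+\Delta)-\nabla U(\theta)$ has mean zero under $\pi$, so
$$
r=\sum_i\big(d_i(u_i)-\mathbb Ed_i(u_i)\big)x_i .
$$
The Poincaré inequality, (A.2), and (A.4) give
$$
\begin{aligned}
&\mathrm{Var}\,d_i(u_i)\le CR\bar w_i^2\big((x_i^T\Delta)^2+\sqrt q\big)&&(i\notin S),\\
&\mathrm{Var}\,g_i'(u_i+x_i^T\Delta)\le CRW_i^2,\qquad \mathrm{Var}\,f_i'(u_i)\le CR\bar w_i^2&&(i\in S).
\end{aligned}\tag{A.5}
$$

The map $\theta\mapsto\sum_{i\in S}f_i'(u_i)x_i$ has Jacobian $D=\sum_{i\in S}w_i(u_i)x_ix_i^T$, and $0\preceq D\preceq\nabla^2U$. By Theorem B.1(c), the sum of its coordinate variances is at most
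$$
\mathbb E\,\mathrm{tr}\big(D(\nabla^2U)^{-1}D\big)\le\mathbb E\,\mathrm{tr}D\le CR\sum_{i\in S}\bar w_i .
$$
Apply (A.3) to $r$, with minus the centered value of this map as $e_0$, and use (A.5) for the other terms. We obtain
$$
\mathbb E\|r\|^2_{H_W^{-1}}\le CR(\Psi+\tau).
$$

The left side is the relative Fisher information of $\mathrm{law}(\theta+\Delta)$ with respect to $\pi_g$. The measure $\pi_g$ is $e^{-2}H_W$-strongly log-concave, so Theorem B.1(a) bounds the corresponding KL by $CR(\Psi+\tau)$. Pinsker's inequality, Lemma B.2, and $\|\Delta\|^2\le\Psi$ now prove the first claim.

Theorem B.1(a) also gives a coupling of $\theta\sim\pi$ and $\hat\theta\sim\pi_g$ such that $\zeta=\hat\theta-\theta-\Delta$ satisfies $\mathbb E\|\zeta\|_{H_W}^2\le CR(\Psi+\tau)$. Under this coupling, define
$$
\alpha_i=g_i'(x_i^T\hat\theta)-\mathbb Eg_i'(x_i^T\hat\theta),\qquad \beta_i=f_i'(u_i)-\mathbb Ef_i'(u_i),\qquad e_i=\alpha_i-\beta_i .
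$$
Let $o$ be the gradient left by step 2 of Algorithm 2, so that $\|o\|^2\le\tau$. Put
$$
e_0=\zeta-\mathbb E\zeta+o,\qquad \mathcal E=\|e_0\|^2+\sum_ie_i^2/V_i .
$$
Each $e_i$ is the centered value of $d_i(u_i)$ plus the centered value of a term bounded by $e^2W_i|x_i^T\zeta|$. Therefore (A.5) gives
$$
\mathbb E\mathcal E\le C(R\Psi+\tau). \tag{A.6}
$$

Let $\mathcal G$ be the event that $|u_i-\bar u_i|\le\rho$ and $|\alpha_i|\le e^2\rho W_i$ for all $i$. The variable $\alpha_i$ is $e^2W_i\sqrt R$-Lipschitz in $\hat\theta$, so $\mathbb P(\mathcal G^c)\le2q\le\tau$. On $\mathcal G$, comparing with $f_i'(\bar u_i)$ and using (A.2) gives $|\beta_i|\le C\rho\bar w_i$. Hence $|e_i|\le C\rho V_i$.

From now on we work on $\mathcal G$ and put $Y=\gamma\Psi+\mathcal E/\rho$. We will show that $\Psi^+\le C(Y+\tau)$.

**Step 2: the new point is close to the coupled sample.** Let $v=\theta^+-\theta$ and $v_i=x_i^Tv=c_i^+-u_i$, and write $\chi_i'=\chi'(c_i^+-c_i)$. Both $\nabla U_g(\hat\theta)$ and $\nabla U(\theta)$ have mean zero. The definition of $o$ therefore reads
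$$
\nabla U(\theta^+)-\nabla U(\theta)+\gamma\sum_iW_i\chi_i'x_i=e_0+\sum_ie_ix_i. \tag{A.7}
$$
We take the inner product with $v$ and bound each term.

Assumption 4.1 gives
$$
(f_i'(c_i^+)-f_i'(u_i))v_i\ge\max\{w_i(u_i),w_i(c_i^+)\}\,|v_i|(1-e^{-|v_i|})\ge\frac{\bar w_i+w_i(c_i^+)}{C}\,h(v_i).
$$
Convexity gives $\chi_i'v_i\ge\chi(c_i^+-c_i)-\chi(u_i-c_i)$. For settled $i$, this is nonnegative because $|u_i-c_i|\le1$, and we also have $\gamma W_i\le\bar w_i$. For $i\in S$, the bounds $|t|-3/2\le\chi(t)\le|t|$ give
$$
\chi_i'v_i\ge h(v_i)-2(1+|c_i-\bar u_i|).
$$
Since $V_i^+\le\bar w_i+w_i(c_i^+)+\gamma W_i$, the left side of (A.7) contributes at least
$$
\|v\|^2+C^{-1}\sum_iV_i^+h(v_i)-2\gamma\Psi .
$$

On the right side, $e_0^Tv\le\frac12\|e_0\|^2+\frac12\|v\|^2$. Moreover,
$$
|e_iv_i|\le\frac{e_i^2}{\rho V_i}+C\rho V_ih(v_i).
$$
This follows from Young's inequality when $|v_i|\le1$, and from $|e_i|\le C\rho V_i$ otherwise. Since $\rho V_i\le\gamma V_i^+$, the last term can be absorbed when $\gamma$ is small. We conclude that
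$$
\|v\|^2+\sum_iV_i^+h(v_i)\le CY. \tag{A.8}
$$

**Step 3: the unsettled indices.** Let $i\in S^+$. If $|c_i^+-\bar u_i|>1/2$, then $|v_i|\ge0.4$, so $1+|c_i^+-\bar u_i|\le Ch(v_i)$.

Otherwise, $W_i^+=\gamma W_i>w_i(c_i^+)\ge e^{-1/2}\bar w_i$. As $\gamma\le1/4$, this forces $W_i>e^{1/2}\bar w_i$. Thus $i\in S$ and $V_i^+\le C\gamma W_i$. Combining the two cases with (A.8),
$$
\sum_{i\in S^+}V_i^+(1+|c_i^+-\bar u_i|)\le CY. \tag{A.9}
$$

**Step 4: the new shift.** Let $\theta'\sim\pi$ be independent of everything else, and let $u_i'=x_i^T\theta'$. Write $\mathbb E'$ for expectation over $\theta'$ alone. Put $r^+=\mathbb E'\nabla U_{g^+}(\theta'+v)$. Strong convexity and the definition of $\Delta^+$ give
$$
\|\Delta^+-v\|_{H_{W^+}}\le e^2\|r^+\|_{H_{W^+}^{-1}}. \tag{A.10}
$$
Define $\alpha_i^+=(g_i^+)'(u_i+v_i)-\mathbb E'(g_i^+)'(u_i'+v_i)$. The new proxy matches derivatives at $c_i^+$, so $\nabla U_{g^+}(\theta^+)=\nabla U(\theta^+)$. Hence
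$$
r^+=\nabla U(\theta^+)-(\theta-\mathbb E\theta)-\sum_i\alpha_i^+x_i .
$$
Substituting (A.7) and $\nabla U(\theta)=\theta-\mathbb E\theta+\sum_i\beta_ix_i$ gives
$$
r^+=e_0+\sum_i(\alpha_i-\alpha_i^+-\gamma W_i\chi_i')\,x_i .
$$
We apply (A.3) with the weights $W^+$. We have $\|e_0\|^2\le Y$, and the other terms fall into three groups.

*Penalty terms.* We have $(\gamma W_i\chi_i')^2/W_i^+\le\gamma W_i\mathbf 1\{|c_i^+-c_i|>1\}$. The sum over $S$ is at most $\gamma\Psi$. A settled index with $|c_i^+-c_i|>1$ belongs to $S^+$. Since $\gamma W_i\le W_i^+$, these indices contribute at most $CY$ by (A.9).

*Indices in $S\cup S^+$.* On $\mathcal G$,
$$
|\alpha_i|\le C\rho W_i\le C\gamma W_i^+,\qquad |\alpha_i^+|\le e^2W_i^+\,\mathbb E'|u_i-u_i'|\le C\gamma W_i^+ .
$$
Thus $(\alpha_i-\alpha_i^+)^2/W_i^+\le C\gamma^2W_i^+$. The sum over $S^+$ is at most $CY$ by (A.9). On $S\setminus S^+$ we have $W_i^+\le2\bar w_i$, so that sum is at most $C\gamma^2\Psi$.

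*Indices settled in both states.* Here $W_i^+$, $V_i$, and $\bar w_i$ are within constant factors of one another, and $|v_i|\le1$. Write $\alpha_i-\alpha_i^+=e_i+(\beta_i-\alpha_i^+)$. With $d(u)=(g_i^+)'(u+v_i)-f_i'(u)$, we have
$$
\beta_i-\alpha_i^+=\mathbb E'[d(u_i')-d(u_i)].
$$
Integrate (A.4) for the new state between $u_i$ and $u_i'$, and use (A.2). This gives $|\beta_i-\alpha_i^+|\le C\bar w_i(|v_i|+\sqrt q)$. By (A.8), this group contributes at most $C(Y+\tau)$.

It follows from (A.10) that $\|\Delta^+-v\|^2_{H_{W^+}}\le C(Y+\tau)$. For $i\notin S^+$, we have $\bar w_i\le2W_i^+$ and $v_i^2=h(v_i)$. Using (A.8) again,
$$
\|\Delta^+\|^2+\sum_{i\notin S^+}\bar w_i(x_i^T\Delta^+)^2\le C(Y+\tau).
$$
Together with (A.9), this proves $\Psi^+\le C(Y+\tau)$ on $\mathcal G$.

Finally, (A.6) and $R/\rho\le\gamma^2$ give
$$
\mathbb E[\Psi^+\mathbf 1_{\mathcal G}]\le C\gamma\Psi+C\tau/\gamma^2 .
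$$
Choose $\gamma$ small enough that $C\gamma\le1/2$, and then choose $C_0$. ∎

### A.7 Proof of Theorem 4.3

**Small prior variance.** Take $\tau=(\varepsilon/\Gamma)^{C_1}$ and $T=\lceil C_1\lambda\rceil$ for a large constant $C_1$. Condition (4.3) then holds whenever $R\le c_1/\lambda$, for an absolute constant $c_1>0$.

The initial potential $\Psi_0$ is polynomial. This follows from Lemma B.2, the bounds $W_i,\bar w_i\le L_i$, and
$$
\|\Delta\|\le\|\mathbb E_\pi\nabla U_g(\theta)\|\le\|\nabla U(0)\|+C\Gamma\,\mathbb E_\pi\|\theta\| .
$$
Iterate Lemma 4.2 on the intersection of the good events. With exact proxy draws, the output has total variation error at most
$$
T\tau+C_0\sqrt{\Gamma\big(2^{-T}\Psi_0+(2C_0+1)\tau\big)}\le\varepsilon/2 .
$$

To implement the algorithm, make each proxy draw with Corollary 3.5 at accuracy $\varepsilon/(8(T+1))$. For an exact draw, Lemma B.2 gives $\mathbb E\|\nabla U_g(\hat\theta)\|^2\le C\Gamma$ in every state. We stop with an arbitrary output if this norm exceeds a suitable polynomial. Over all rounds, this has probability at most $\varepsilon/8$.

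Otherwise, the minimizer in step 2 has polynomial norm, because the objective is $1$-strongly convex and $|\chi'|\le1$. Its losses have $2L_i$-Lipschitz derivatives. After $O(\lambda Z)$ steps, Lemma 3.4 meets the gradient tolerance except with probability $\varepsilon/(8T)$. We check the tolerance and stop if it fails.

In every round that is reached, the centers are polynomial, and so is the parameter $\Gamma$ of the proxy. The total error is at most $\varepsilon$, and the expected time is
$$
O\Big(\lambda^5\Big[d+k\sum_i(1+L_i\|x_i\|^2)\Big]\Big). \tag{A.11}
$$

**General prior variance.** Let $a=C_2(1+R)\lambda$, and run the augmentation chain with $K_\theta=N(\theta,I/a)$. Proposition 3.1 with $H=I$ shows that $T'=O(a\lambda)$ rounds give error at most $\varepsilon/2$.

Given the auxiliary variable $z$, substitute
$$
\theta=\frac{az}{1+a}+\frac{\theta'}{\sqrt{1+a}} .
$$
The posterior of $\theta'$ has the form (2.1), with translated losses and design vectors $x_i/\sqrt{1+a}$. It satisfies Assumption 4.1, and its value of $R$ is at most $1/(C_2\lambda)$. Its gradient at zero has norm at most $\|\nabla U(0)\|+\Gamma\|z\|$.

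By the moment bound in Proposition 3.1, the exact chain has $\|z\|\le(a\Gamma/\varepsilon)^C$ in all rounds, except with probability $\varepsilon/4$. We stop if this fails. Otherwise, the conditional problem at accuracy $\varepsilon/(4T')$ has logarithmic parameter $\lambda'\le C(\lambda+\log C_2)$.

For a large constant $C_2$, we have $1/(C_2\lambda)\le c_1/\lambda'$, so the first part of the proof applies. The conditional sampling errors add up to at most $\varepsilon/4$. Multiplying (A.11), for the rescaled design, by $T'$ gives the stated time. ∎

### A.8 Proof of Corollary 5.1

The first statement is Corollary 3.5. The logistic loss has curvature $w=s(1-s)\le1/4$, where $s$ is the sigmoid function. Since $|(\log w)'|=|1-2s|\le1$, Theorem 4.3 applies.

For the probit link, it suffices by symmetry to consider $f=-\log\Phi$, where $\Phi$ is the standard normal distribution function. Let $r=\varphi_1/\Phi$ and $m=u+r$, so that $f''=rm$. For $G\sim N(0,1)$ conditioned on $G\le u$, the variable $u-G$ has mean $m$ and variance $m'=1-f''$. In particular, $f''\le1$.

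This variable is nonnegative with a log-concave density, so its variance is at most $m^2$ (Barlow and Proschan, 1965). Hence
$$
|(\log f'')'|=|-m+m'/m|\le m\le1+\max\{u,0\}.
$$
For $u\ge0$, we also have $f''(u)\le(1+u)e^{-u^2/2}$.

Let $\nu=\varepsilon/(2\Gamma^3)$. The two bounds imply $|f'''|\le M(f''+\nu)$ with $M=O(\sqrt\lambda)$. Adding $\nu u^2/2$ to each loss changes the posterior in total variation by at most
$$
\frac\nu2\sum_i\mathbb E_\pi(x_i^T\theta)^2\le\varepsilon/2 .
$$
Now replace $x_i$ by $Mx_i$ and divide the argument of each modified loss by $M$. Assumption 4.1 holds, $R$ is multiplied by $O(\lambda)$, and the products $L_i\|x_i\|^2$ are unchanged by this rescaling. Theorem 4.3 completes the proof. ∎

## B Useful Results

We call $\pi\propto e^{-V}$ *$H$-strongly log-concave* if $V-\frac12\|\cdot\|_H^2$ is convex. We write $\mathcal W_H$ for the quadratic Wasserstein distance in the norm $\|\cdot\|_H$.

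**Theorem B.1 (see Bakry et al., 2014).** Let $\pi\propto e^{-V}$ be $H$-strongly log-concave, with $H\succ0$.

(a) (Talagrand and log-Sobolev inequalities.)
$$
\tfrac12\mathcal W_H^2(\nu,\pi)\le\mathrm{KL}(\nu\|\pi)\le\tfrac12\mathbb E_\nu\|\nabla\log(d\nu/d\pi)\|^2_{H^{-1}} .
$$

(b) (Poincaré inequality and concentration.) If $H\succeq I$, then $\mathrm{Var}_\pi F\le\mathbb E_\pi\|\nabla F\|^2$. If also $F$ is $B$-Lipschitz, then $\mathbb E_\pi e^{t(F-\mathbb EF)}\le e^{t^2B^2/2}$ for all $t$.

(c) (Brascamp–Lieb inequality.) If $V$ is twice continuously differentiable, then $\mathrm{Var}_\pi F\le\mathbb E_\pi[\nabla F^T(\nabla^2V)^{-1}\nabla F]$.

**Lemma B.2.** Suppose that Assumption 2.1 holds, and let $\bar H=I+\sum_iL_ix_ix_i^T$. Then $\theta\sim\pi$ satisfies
$$
\mathbb E\nabla U=0,\qquad \mathbb E\|\nabla U\|^2\le\mathrm{tr}\bar H\le\Gamma,\qquad \mathbb E\|\theta\|_H^2\le2\Gamma .
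$$
Moreover, $\mathrm{TV}(\mathrm{law}(\theta+v),\pi)\le\frac12\|v\|_{\bar H}$ for every $v$.

*Proof.* Integration by parts gives $\mathbb E\nabla U=0$, $\mathbb E\|\nabla U\|^2=\mathbb E\,\mathrm{tr}\nabla^2U$, and $\mathbb E[\theta^T\nabla U(\theta)]=d$. By strong convexity, $X=\mathbb E\|\theta\|_H^2$ satisfies $X\le d+\|\nabla U(0)\|\sqrt X$. Thus $X\le2d+\|\nabla U(0)\|^2$. Finally,
$$
\mathrm{KL}(\pi\|\mathrm{law}(\theta+v))=\mathbb E[U(\theta-v)-U(\theta)]\le\tfrac12\|v\|_{\bar H}^2,
$$
and Pinsker's inequality applies. ∎

**Theorem B.3 (Spielman and Teng, 2014).** Let $A\succ0$ be a symmetric, diagonally dominant matrix with $m$ nonzero entries. Given $b$ and $\eta\in(0,1/2)$, a randomized algorithm returns $\tilde x$ with
$$
\|\tilde x-A^{-1}b\|_A\le\eta\|A^{-1}b\|_A
$$
in expected time $O(m\log^C(2m)\log(1/\eta))$.
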